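# Empirical Bayes Estimation for L₁ Regularization: A Sharp Dimension Threshold in the Multi-Parameter Lasso Model

Claude

*Autonomous unpublished manuscript*

**SUMMARY** In the one-parameter lasso model, the marginal likelihood is known to be unimodal in the regularization parameter, and a simple test decides whether its maximizer is infinite. Unimodality has been conjectured for the lasso with any number of parameters. We settle this question for orthogonal designs with a common regularization parameter. Unimodality, uniqueness of the empirical Bayes estimator, and the test each hold for all data if and only if there are at most five parameters. In every dimension, we bound the estimator from above with the best possible constant. We also show that the number of local maxima is unbounded as the dimension grows.

***key words:*** *lasso regression, empirical Bayes, Laplace prior, automatic relevance determination, unimodality*

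## 1. Introduction

The lasso [1] is the maximum a posteriori estimator under a Laplace prior, so its regularization parameter can be chosen by maximizing the marginal likelihood. When the maximizer is infinite, the coefficients are estimated to be zero. This effect is called automatic relevance determination (ARD) [2]. For ridge regression with the identity design, the maximizer has a closed form in every dimension [3]. No such formula is available for the Laplace prior, and even uniqueness requires proof.

Yoshida and Watanabe [4] solved the one-parameter lasso model. They proved unimodality, found the exact condition for ARD, and bounded the estimator. They named designs such as the identity as the next problem. In [5], they treated the group lasso with a group of size one or three, where rotational symmetry reduces the data to one number. They also derived the condition for ARD in general models under the assumption that the marginal likelihood is quasiconcave, and conjectured that this assumption holds for ridge, lasso and group lasso [5, Conjecture 1]. Möderl, Leitinger and Fleury [6] gave sufficient conditions for a finite or an infinite estimate when a hyperparameter controls a single weight. None of these results decides unimodality for a lasso in which several coefficients share one regularization parameter.

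In this study, we decide it for orthogonal designs. The theorem of [4] extends to two, three, four and five parameters, and fails for six or more. In particular, the conjecture of [5] is false for the lasso even with the identity design. The upper bound of [4], on the other hand, extends to all dimensions.

Section 2 defines the model, and Sect. 3 proves the main theorem. Section 4 shows that the upper bound is sharp. Section 5 measures how far the low-dimensional picture fails when there are many parameters. Sections 6 and 7 contain the discussion and conclusion.

## 2. Multi-Parameter Lasso Model

For data $y\in\mathbb R^n$, a parameter $w\in\mathbb R^m$ and a hyperparameter $\lambda>0$, we consider

$$p(y|w)=(2\pi)^{-n/2}e^{-\|y-Xw\|^2/2},\qquad p(w|\lambda)=(\lambda/2)^m e^{-\lambda\|w\|_1},\tag{1}$$

where the design matrix is orthogonal in the sense that

$$X^{\mathsf T}X=nI_m.\tag{2}$$

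The marginal likelihood is $Z(\lambda)=\int p(y|w)p(w|\lambda)dw$, and its limit at infinity is $Z(\infty)=p(y|0)$. An empirical Bayes estimate $\hat\lambda$ is a maximizer of $Z$ over $(0,\infty]$. We use the standardized variables

$$z=X^{\mathsf T}y/\sqrt n,\qquad \theta=\sqrt n\,w,\qquad \Lambda=\lambda/\sqrt n .\tag{3}$$

The model of [4] is the case $m=1$, $X=(1,\dots,1)^{\mathsf T}$, in which $z=\sqrt n\,\overline x$ for the sample average $\overline x$.

## 3. Empirical Bayes Estimator

**Theorem 1 (Main Result):** The following hold for the model (1), (2).

(i) Let $m\le5$. For all data, $\hat\lambda$ is unique and

$$\hat\lambda=\begin{cases}\infty&(\|z\|^2\le m),\\ \lambda^*&(\|z\|^2>m).\end{cases}\tag{4}$$

In the first case, $Z$ is strictly increasing. In the second, it is strictly increasing on $(0,\lambda^*)$ and strictly decreasing on $(\lambda^*,\infty)$, where $\lambda^*$ is the unique solution of

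$$\lambda\,\mathbb E\big[\|w\|_1\,\big|\,y,\lambda\big]=m.\tag{5}$$

(ii) Let $m\ge6$. There is a nonempty open set of $z$ with $\|z\|^2<m$ on which every maximizer is finite and $Z$ is not quasiconcave. There are also data for which the maximizer is not unique.

(iii) For every $m\ge1$, if $\|z\|^2>m$, then every stationary point $\lambda^*$ of $Z$ satisfies

$$0<\lambda^*<\sqrt{\frac{nm\max\{4,m\}}{\|z\|^2-m}}.\tag{6}$$

For $m=1$, the right side of (6) is $2/\sqrt{\overline x^2-1/n}$, and we recover [4, Theorem 1].

To prove (i), we show that every stationary point is a strict local maximum. This amounts to bounding the posterior variance of $|\theta_i|$ by a quadratic function of its posterior mean.

(Proof of Theorem 1)

The coordinates $\theta_i$ are independent under the posterior, with densities proportional to $\exp(z_i\theta_i-\theta_i^2/2-\Lambda|\theta_i|)$. Define the scaled posterior moments

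$$\mu_i=\Lambda\,\mathbb E|\theta_i|,\qquad v_i=\Lambda^2\,\mathbb V|\theta_i|.$$

**Lemma 1:** We have $Z(\lambda)=Z(\infty)e^{\ell(\Lambda)}$, where

$$\ell(\Lambda)=\sum_{i=1}^m\log R(z_i,\Lambda),\qquad R(\zeta,\Lambda)=\Lambda\int_0^\infty e^{-\Lambda s-s^2/2}\cosh(\zeta s)\,ds.\tag{7}$$

Moreover,

$$\Lambda\ell'(\Lambda)=m-\sum_i\mu_i,\qquad \Lambda^2\ell''(\Lambda)=\sum_iv_i-m,\tag{8}$$

$$v_i\le\Lambda^2,\qquad \big|\,\mathbb E|\theta_i|-(|z_i|-\Lambda)_+\big|\le1.\tag{9}$$

Uniformly for bounded $z$, we have $\ell(\Lambda)\to-\infty$ as $\Lambda\to0$, and, as $\Lambda\to\infty$,

$$\ell(\Lambda)=\frac{\|z\|^2-m}{\Lambda^2}+\frac{\sum_iz_i^4-10\|z\|^2+5m}{2\Lambda^4}+O(\Lambda^{-6}).\tag{10}$$

The leading term of (10) appears in [5, Proposition 5].

(Proof of Lemma 1)

By (2), the integral defining $Z$ factorizes, which gives (7) and the limit at zero. Differentiation gives (8).

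Let $W(s)=s^2/2-z_is+\Lambda|s|$, and let $s_0$ be its minimizer, so that $|s_0|=(|z_i|-\Lambda)_+$. Strong convexity and integration by parts yield

$$\mathbb E(\theta_i-s_0)^2\le\mathbb E[(\theta_i-s_0)W'(\theta_i)]=1.$$

This implies both parts of (9).

Finally, $e^{-s^2/2}\cosh(\zeta s)$ has a bounded sixth derivative, uniformly for bounded $\zeta$. Taylor's theorem gives

$$R(\zeta,\Lambda)=1+(\zeta^2-1)\Lambda^{-2}+(\zeta^4-6\zeta^2+3)\Lambda^{-4}+O(\Lambda^{-6}).$$

Taking logarithms proves (10). □

We next express one posterior coordinate as a discrete mixture. Put

$$I_j=\int_0^\infty s^je^{-\Lambda s-s^2/2}ds,\qquad r_j=I_j/I_{j-1}.$$

Integration by parts gives

$$r_j(\Lambda+r_{j+1})=j\qquad(j\ge1).\tag{11}$$

The following quantities depend only on $\Lambda$:

$$\begin{gathered}\varepsilon=r_1r_2=1-\Lambda r_1\in(0,1),\qquad \eta=\frac{1+\varepsilon}{1+5\varepsilon}\in\Big(\frac13,1\Big),\qquad q=(1-\varepsilon)(2-\varepsilon),\\ u_k=\Lambda(r_{2k+1}-r_1),\qquad u=u_1,\qquad h=\Lambda^2\varepsilon/u.\end{gathered}\tag{12}$$

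Fix a coordinate with $z_i=\zeta$ and drop the index $i$. Expanding $\cosh(\zeta s)$ shows that the law of $|\theta|$ is a mixture of the densities $s^{2k}e^{-\Lambda s-s^2/2}/I_{2k}$. The mixing index $K$ has probabilities $p_k\propto\zeta^{2k}I_{2k}/(2k)!$ for $k\ge0$.

Given $K=k$, the first two moments of $|\theta|$ are $r_{2k+1}$ and $2k+1-\Lambda r_{2k+1}$. With $M=\mathbb EK$ and $U=\mathbb Eu_K$, we therefore have

$$\mu=1-\varepsilon+U,\qquad v=\Lambda^2(2M+1-\mu)-\mu^2.\tag{13}$$

**Lemma 2:** For all $\Lambda>0$ and $\zeta\in\mathbb R$, the following hold.

(a) The sequence $u_k$ is increasing, $u_k/k$ is decreasing for $k\ge1$, and $u<2$. For all $k\ge0$,
$$2\Lambda^2(k-u_k/u)\le u_k(u_k-u).$$

(b) $u(h+\varepsilon)=q$ and $h<1-3\eta\varepsilon^2<1-\varepsilon^2$.

(c) If $\Lambda\ge1$, then $\varepsilon\le1/2$.

(d) $\mathbb EK^2\le M+(1+\eta)M^2$.

Appendix A proves this lemma. It leads to the central inequality.

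**Lemma 3:** Let $\Lambda\ge1$ and $Q=2\Lambda^2(M-U/u)$. Then

$$0\le Q\le(1+\eta)U^2.\tag{14}$$

If also $U\le5\varepsilon$, then

$$Q\le\frac{4+6\eta}{5}\,U^2.\tag{15}$$

(Proof of Lemma 3)

If $\zeta=0$, then $M=U=Q=0$, so assume $\zeta\ne0$. Since $u_k\le ku$, we have $Q\ge0$.

We use the single-crossing argument familiar from the Lorenz order [7]. The sequence $d_k=u_k/U-k/M$ satisfies $\mathbb Ed_K=0$. Since $u_k/k$ decreases, there is $k_0$ such that $d_k\ge0$ for $k\le k_0$ and $d_k\le0$ for $k>k_0$. Thus, for increasing $f$,

$$\mathbb E[d_Kf(K)]=\mathbb E[d_K\{f(K)-f(k_0)\}]\le0.$$

Taking $f(k)=u_k/U+k/M$ and $f(k)=k$, and applying Lemma 2(d), we obtain

$$\mathbb Eu_K^2\le U^2\Big(1+\eta+\frac1M\Big),\qquad \mathbb E[Ku_K]\le U\{1+(1+\eta)M\}.\tag{16}$$

By Lemma 2(a),

$$Q\le\mathbb Eu_K^2-uU\le(1+\eta)U^2-\frac UM(uM-U).$$

Since $uM-U=uQ/(2\Lambda^2)$, this reads

$$(1+\gamma)Q\le(1+\eta)U^2,\qquad \gamma=\frac{uU}{2\Lambda^2M}>0,\tag{17}$$

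and (14) follows.

Now let $U\le5\varepsilon$. By (14) and Lemma 2(b),

$$\frac{2\Lambda^2M}{U}=\frac{2h}{\varepsilon}+\frac QU\le\frac{2h+5(1+\eta)\varepsilon^2}{\varepsilon}<\frac{2+5\varepsilon^2}{\varepsilon},\qquad u>\frac{q}{1+\varepsilon-\varepsilon^2}.$$

Hence

$$\gamma>\frac{\varepsilon q}{(2+5\varepsilon^2)(1+\varepsilon-\varepsilon^2)}>\frac{2\varepsilon}{5+13\varepsilon}=\frac{1-\eta}{4+6\eta}.$$

The middle inequality holds because $0<\varepsilon\le1/2$ and

$$q(5+13\varepsilon)-2(2+5\varepsilon^2)(1+\varepsilon-\varepsilon^2)=\varepsilon+(1-2\varepsilon)(6+18\varepsilon-4\varepsilon^2-5\varepsilon^3)>0.$$

Thus $1+\gamma>5(1+\eta)/(4+6\eta)$, and (17) gives (15). □

*Part (i).* By (8) and (13), stationarity is equivalent to (5), and also to

$$\sum_iU_i=m\varepsilon.\tag{18}$$

We claim that $\ell''<0$ at every stationary point. For $\Lambda<1$, this follows from (8) and (9).

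Let $\Lambda\ge1$. Since $U_i\ge0$ and $m\le5$, (18) gives $U_i\le5\varepsilon$ and $\sum_iU_i^2\le5m\varepsilon^2$. It also gives

$$\sum_i\mu_i^2=m(1-\varepsilon^2)+\sum_iU_i^2,\qquad 2\Lambda^2\sum_iM_i=2mh+\sum_iQ_i.$$

Therefore, by (8), (13), (15) and Lemma 2(b),

$$\begin{aligned}\Lambda^2\ell''&=2m(h-1)+m\varepsilon^2+\sum_i(Q_i-U_i^2)\\&\le2m(h-1)+m\varepsilon^2+\frac{6\eta-1}{5}\cdot5m\varepsilon^2\\&=2m(h-1+3\eta\varepsilon^2)<0.\end{aligned}$$

This proves the claim. Two strict local maxima would have a local minimum between them, so there is at most one stationary point.

Recall that $\ell(0+)=-\infty$ and $\ell(\infty)=0$. If there is no stationary point, $\ell$ is strictly increasing and negative. If there is one, $\ell$ increases up to it and then decreases to zero, so $\ell>0$ for large $\Lambda$. By (10), the first alternative holds when $\|z\|^2<m$ and the second when $\|z\|^2>m$.

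If $\|z\|^2=m$ and a stationary point existed, $\ell'$ would take a negative value. It would still do so after $z$ is shrunk slightly, contradicting the case $\|z\|^2<m$. This proves (i).

*Part (ii).* At $z=(\sqrt m,0,\dots,0)$, (10) becomes

$$\ell(\Lambda)=\frac{m(m-5)}{2\Lambda^4}+O(\Lambda^{-6}).$$

Thus $\ell(\Lambda_0)>0$ for some $\Lambda_0$, and this persists in a neighborhood of that point. Take any $z$ in the neighborhood with $\|z\|^2<m$. Every maximizer is then finite. By (10), there are $\Lambda_2>\Lambda_1>\Lambda_0$ with $\ell(\Lambda_1)<\ell(\Lambda_2)<0<\ell(\Lambda_0)$, so $Z$ is not quasiconcave.

Now consider the data $\tau z$ for $0\le\tau\le1$. By Lemma 1, $\ell<0$ outside a compact subinterval of $(0,\infty)$ that does not depend on $\tau$. The maximum of $\ell$ on this interval is continuous in $\tau$. It is positive at $\tau=1$, and negative at $\tau=0$ because $R(0,\Lambda)<1$. At some $\tau$ it equals zero, and then both a finite point and $\infty$ maximize $Z$.

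*Part (iii).* We use the following lemma, proved in Appendix B.

**Lemma 4:** For each $\Lambda>0$, there are constants $C_0,C_1,C_2$ with $0\le C_2\varepsilon^2\le1$ and $C_0+3C_2\varepsilon^2<4$ such that, for all $\zeta$,

$$\Lambda^2(\zeta^2-1)\le C_0+C_1(U-\varepsilon)+C_2(U-\varepsilon)^2.$$

At a stationary point, (18) and $U_i\ge0$ give $\sum_i(U_i-\varepsilon)=0$ and $\sum_i(U_i-\varepsilon)^2\le m(m-1)\varepsilon^2$. Summing the inequality of Lemma 4 over the coordinates yields

$$\Lambda^2(\|z\|^2-m)\le m\{C_0+(m-1)C_2\varepsilon^2\}<m\{4+(m-4)_+\}.$$

This is (6). □

## 4. Asymptotic Expansion

The two terms in $\max\{4,m\}$ come from two different limits.

**Theorem 2:** Fix $m$ and $n$.

(i) If $z_i^2=1+\tau$ for all $i$ and $\tau\downarrow0$, then $\hat\lambda=2\sqrt{n/\tau}\,\{1+o(1)\}$.

(ii) As $\|z\|\to\infty$, every maximizer satisfies $\hat\lambda=m\sqrt n/\{\|z\|_1+O(1)\}$.

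Consequently, for no $m$ can $\max\{4,m\}$ in (6) be replaced by a smaller constant.

(Proof of Theorem 2)

In (i), $\ell$ is $m$ times its one-parameter version, and is therefore unimodal. By (10), at $\Lambda^{-2}=\tau s$ we have $\ell/(m\tau^2)\to s-2s^2$ for each $s>0$. The limit has its unique maximum at $s=1/4$, so unimodality gives $\tau\hat\lambda^2/n\to4$.

In (ii), every maximizer is finite by (10), and tends to zero by (6). Then (5) and (9) give $m\sqrt n/\hat\lambda=\|z\|_1+O(1)$.

Thus $\hat\lambda^2(\|z\|^2-m)/(nm)$ tends to $4$ in (i), and to $m$ in (ii) along $z=(\zeta,0,\dots,0)$. □

## 5. Models with Many Parameters

Let $\mathcal A_m$ be the set of vectors $(z_1^2,\dots,z_m^2)$ for which $\infty$ maximizes $Z$. Let $\rho_m$ be the largest $\rho$ such that $\|z\|^2\le\rho$ guarantees membership in $\mathcal A_m$. Theorem 1 gives $\rho_m=m$ for $m\le5$ and $\rho_m<m$ for $m\ge6$. The next theorem, proved in Appendix C, shows that the gap becomes large.

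**Theorem 3:**

(i) For every $m$, the set $\mathcal A_m$ is convex, contains $(1,\dots,1)$, and lies in $\{\|z\|^2\le m\}$.

(ii) $\rho_m=4\sqrt{2m}\,\{1+o(1)\}$ as $m\to\infty$.

(iii) For every $J$ and all sufficiently large $m$, there are data for which $Z$ has at least $J$ local maxima in $(0,\infty)$.

## 6. Discussion

### 6.1 The Effect of ARD

Under (2), ridge regression exhibits ARD exactly when $\|z\|^2\le m$, for every $m$ [3], [5]. It was shown in [4] that the $L_1$ and $L_2$ conditions coincide for $m=1$. Theorem 1 shows that they coincide precisely for $m\le5$.

In higher dimensions, ARD under $L_1$ regularization still implies ARD under $L_2$ regularization, but the converse fails. If only one coordinate of $z$ is nonzero, the lasso estimate $\hat\lambda$ becomes finite when that coordinate is about $(32m)^{1/4}$. Ridge regression requires it to exceed $m^{1/2}$.

### 6.2 The EM Algorithm

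The exact expectation-maximization (EM) update is $\lambda\mapsto m/\mathbb E[\|w\|_1|y,\lambda]$. This map is continuous and increasing. By (8), it moves $\lambda$ upward when $Z'(\lambda)>0$ and downward when $Z'(\lambda)<0$. For $m\le5$, its iterates therefore converge monotonically to $\hat\lambda$ from every positive initial value.

If the coefficients are divided into blocks with one regularization parameter per block, $Z$ factorizes. Theorem 1(i) and this convergence then apply blockwise to any number of coefficients, provided that each block has at most five.

### 6.3 More General Case

Condition (2) cannot simply be dropped, even for $m=2$. Take $X=\mathrm{diag}(1,\sigma)$ and $y=(\zeta,0)^{\mathsf T}$, so that

$$Z(\lambda)/Z(\infty)=R(\zeta,\lambda)R(0,\lambda/\sigma).$$

By (A·3) in Appendix C, we can fix $\zeta$ so large that $R(\zeta,1)>2R(\zeta,2)$. As $\sigma\to\infty$, we have $\sigma R(0,\lambda/\sigma)\to\lambda\sqrt{\pi/2}$. Hence $Z(2)<\min\{Z(1),Z(\infty)\}$ for large $\sigma$, and $Z$ is not quasiconcave. We do not characterize the designs that preserve unimodality.

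## 7. Conclusion

For the lasso with an orthogonal design, five is the largest number of coefficients that can share a regularization parameter while the marginal likelihood remains unimodal for all data. The same threshold governs the uniqueness of the estimator and the agreement of its ARD condition with that of ridge regression. The upper bound (6) holds in every dimension and has the optimal constant.

## Appendix A: Proof of Lemma 2

Up to constant factors, the $r_j$ are ratios of parabolic cylinder functions. We study them through their Riccati equations, a method used systematically by Segura [8]. The following principle will be applied several times.

**(P)** Suppose that $F\in C^1(0,\infty)$ has a nonnegative limit at infinity, and that $F'<0$ wherever $F\le0$. Then $F>0$ everywhere.

Indeed, if $F(\Lambda_0)\le0$, then $F$ decreases strictly from $\Lambda_0$ on, and its limit is negative.

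The density proportional to $s^{j-1}e^{-\Lambda s-s^2/2}$ on $(0,\infty)$ has mean $r_j$. Its variance $V_j$ satisfies

$$V_j=r_j(r_{j+1}-r_j)=j-\Lambda r_j-r_j^2=-r_j'>0,\tag{A·1}$$

where the prime denotes $d/d\Lambda$. In particular, $r_j$ increases with $j$. By (11), $r_j<j/\Lambda$, and hence $\Lambda r_j\to j$ and $V_j=O(\Lambda^{-2})$ as $\Lambda\to\infty$.

**(a)** The function $F=1/2-V_j$ satisfies $F'=(\Lambda+2r_j)F-\Lambda/2$. Hence $V_j<1/2$ by (P). For $i<j$, put

$$a=\frac{j-i}{r_j-r_i},\qquad b=\Lambda+r_i+r_j,\qquad g=a-b=\frac{V_j-V_i}{r_j-r_i}.$$

By (A·1),

$$a'=ag,\qquad(1/a)'=b/a-1,\qquad g'=ag-(1-V_i-V_j).$$

Both $1/a$ and $g$ tend to zero at infinity. Thus (P) gives $g>0$, so $V_j$ increases with $j$.

Write $a_k,b_k,g_k$ for these functions when $(i,j)=(1,2k+1)$. The function $F=1/a_k-1/a_{k+1}$ satisfies

$$F'=b_kF-(b_{k+1}-b_k)/a_{k+1}.$$

By (P), $a_k$ increases with $k$, so $u_k/k=2\Lambda/a_k$ decreases. Also $a_1>b_1>\Lambda$, which gives $u<2$.

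For $k\ge2$, the function $F=g_1-g_k$ satisfies

$$F'=a_kF-(a_k-a_1)g_1-(V_{2k+1}-V_3).$$

By (P), $g_k<g_1$, that is, $a_k-a_1<r_{2k+1}-r_3$. Multiplying by $\Lambda u_k$ gives the inequality in (a). For $k=0,1$, both of its sides vanish.

**(b)** Multiplying $r_2(\Lambda+r_3)=2$ by $\Lambda r_1$ gives $\varepsilon(\Lambda^2+1-\varepsilon+u)=2(1-\varepsilon)$. This is $u(h+\varepsilon)=q$. Together with (A·1), it yields

$$\Lambda^2=\frac{qh}{\varepsilon(h+\varepsilon)},\qquad \Lambda\varepsilon'=\Lambda^2\varepsilon-q=-\varepsilon u.\tag{A·2}$$

Define

$$H=1-3\eta\varepsilon^2=\frac{(1-\varepsilon)(1+6\varepsilon+3\varepsilon^2)}{1+5\varepsilon},\qquad F=\log\frac{qH}{\Lambda^2\varepsilon(H+\varepsilon)}.$$

By (A·2), $F>0$ if and only if $h<H$. As $\Lambda\to\infty$, we have $\varepsilon\to0$ and $\Lambda^2\varepsilon\to2$, so $F\to0$. Writing $\dot H=dH/d\varepsilon$, we obtain

$$\Lambda F'=u\left\{\frac{2-\varepsilon^2}{q}+\frac{\varepsilon(H-\varepsilon\dot H)}{H(H+\varepsilon)}\right\}-2.$$

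Direct calculation gives

$$\begin{aligned}H-\varepsilon\dot H&=\frac{1+10\varepsilon+28\varepsilon^2+6\varepsilon^3+15\varepsilon^4}{(1+5\varepsilon)^2},\\ H+\varepsilon&=\frac{1+6\varepsilon+2\varepsilon^2-3\varepsilon^3}{1+5\varepsilon},\\ 2H+2\varepsilon+\varepsilon^2-2&=\frac{\varepsilon(2+5\varepsilon-\varepsilon^2)}{1+5\varepsilon}.\end{aligned}$$

In particular, the expression in braces is positive. Wherever $F\le0$, we have $h\ge H$ and hence $u\le q/(H+\varepsilon)$. At such a point,

$$\begin{aligned}-H(H+\varepsilon)^2\Lambda F'&\ge H(H+\varepsilon)(2H+2\varepsilon+\varepsilon^2-2)-\varepsilon q(H-\varepsilon\dot H)\\&=\frac{3\varepsilon^4(1-\varepsilon)^2(11+53\varepsilon-17\varepsilon^2-3\varepsilon^3)}{(1+5\varepsilon)^3}>0.\end{aligned}$$

Thus (P) gives $h<H$. Finally, $H<1-\varepsilon^2$ because $\eta>1/3$.

**(c)** If $\varepsilon>1/2$, then $h<3/4$ and $q/\varepsilon<3/2$. By (A·2), $\Lambda^2<\frac32\cdot\frac35<1$.

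**(d)** Assume $\zeta\ne0$, since otherwise $K=0$. We compare $K$ with a negative binomial variable by relative log-concavity, following [9], [10]. By (11), $p_k/p_{k-1}=\zeta^2/L_k$, where

$$L_k=\frac{2k(2k-1)}{r_{2k-1}r_{2k}}=(\Lambda+r_{2k})(\Lambda+r_{2k+1})=\Lambda^2+2k+\Lambda r_{2k+1}.$$

It follows that $L_1=2/\varepsilon>\Lambda^2+2$, that $L_{k+1}>L_k+2$, and that

$$L_k=\Lambda^2+4k+1-\frac{(2k+1)(2k+2)}{L_{k+1}}.$$

Put $\xi=1/\eta-1=8/(L_1+2)$. We claim that $L_k(1+\xi/k)$ increases for $k\ge1$.

For $k\ge2$, we use $L_k-2k<L_1+2k-1$. The increment from $k$ to $k+1$ is at least

$$2-\frac{\xi(L_k-2k)}{k(k+1)}\ge2-\frac{\xi(L_1+3)}{6}>0.$$

For $k=1$, the claim is equivalent to $4-(L_2-L_1)<24/(L_1+6)$. The function $30/(L+2)-12/L$ decreases for $L\ge4$, so

$$4-(L_2-L_1)=\frac{30}{L_3}-\frac{12}{L_2}<\frac{30}{L_1+4}-\frac{12}{L_1+2}=\frac{18L_1+12}{(L_1+2)(L_1+4)}<\frac{24}{L_1+6}.$$

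This proves the claim.

Let $\pi_k$ be the negative binomial law with shape $1+\xi=1/\eta$ and mean $M$. Its second moment is $M+(1+\eta)M^2$, and $\pi_k/\pi_{k-1}$ is proportional to $1+\xi/k$. By the claim, $p_k/\pi_k$ is log-concave, so $\{k:p_k>\pi_k\}$ is an interval of integers.

If this interval is empty, then $p=\pi$ and (d) holds. It cannot have the form $[k_1,\infty)$, since then $\sum_k(k-k_1+\frac12)(p_k-\pi_k)>0$, contradicting the equality of the means. If it is $[k_1,k_2]$, then

$$\sum_kk^2(p_k-\pi_k)=\sum_k(k-k_1)(k-k_2)(p_k-\pi_k)\le0,$$

which proves (d). □

## Appendix B: Proof of Lemma 4

Write $\delta=U-\varepsilon=\mu-1$.

**(i) $\Lambda\le1$.** Integration by parts gives $\mathbb E\theta=\zeta-\Lambda\,\mathbb E\,\mathrm{sgn}\,\theta$. Hence $\Lambda|\zeta|\le1+\Lambda^2+\delta$, and the required inequality holds with

$$C_0=1+\Lambda^2+\Lambda^4,\qquad C_1=2(1+\Lambda^2),\qquad C_2=1.$$

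The function $r_1$ decreases in $\Lambda$, and is at least $1/2$ at $\Lambda=1$ by Lemma 2(c). Thus $\varepsilon\le1-\Lambda/2$, which gives $\varepsilon^2\le1-3\Lambda/4$. Since $C_0\le1+2\Lambda$, we obtain $C_0+3\varepsilon^2\le4-\Lambda/4<4$.

**(ii) $\Lambda>1$.** Here $\varepsilon\le1/2$ and $\eta\ge3/7$. Put $\beta=2-\varepsilon$. By (11), $\Lambda r_{2k-1}L_k=(2k-1)(L_k-2k)$, so

$$L_k(1+\Lambda r_{2k-1})=2k(\Lambda^2+\beta+u_k).$$

Multiply by $p_k$, use $L_kp_k=\zeta^2p_{k-1}$, and sum over $k\ge1$. With the second inequality of (16), which is trivial for $\zeta=0$, this gives

$$\zeta^2(\beta+U)=\mathbb E[2K(\Lambda^2+\beta+u_K)]\le2M\{\Lambda^2+\beta+(1+\eta)U\}+2U.$$

By (14), $2M\le P(U)\equiv2U/u+(1+\eta)U^2/\Lambda^2$. Therefore,

$$\zeta^2\le(1+\eta)P(U)+\psi(U),\qquad \psi(U)\equiv\frac{(\Lambda^2-\eta\beta)P(U)+2U}{\beta+U}.$$

We show that $\psi$ is concave on $[0,\infty)$. First, $\Lambda^2>\eta\beta$. For $\varepsilon\ge1/4$, this follows from $\eta\beta\le35/36$. For $\varepsilon<1/4$, it follows from $\Lambda^2=q/\varepsilon-u>3$.

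Next, $\psi$ is an affine function plus $N/(\beta+U)$, where $N=(\Lambda^2-\eta\beta)P(-\beta)-2\beta$. Since $u<2$,

$$\frac N\beta\le\frac{(\Lambda^2-\eta\beta)\{(1+\eta)\beta-\Lambda^2\}}{\Lambda^2}-2\le\frac{\beta^2}{4\Lambda^2}-2<0.$$

Thus $\psi$ is concave and lies below its tangent at $U=\varepsilon$. The required inequality follows with some $C_1$ and with

$$C_2=(1+\eta)^2,\qquad C_0=\tfrac12\Lambda^2P(\varepsilon)(\Lambda^2+2+\eta\varepsilon)+\Lambda^2\varepsilon-\Lambda^2.$$

Clearly $C_2\varepsilon^2\le1$. Lemma 2(b) and (A·2) give

$$\Lambda^2P(\varepsilon)=2h+(1+\eta)\varepsilon^2<2-\varepsilon^2,\qquad \Lambda^2\varepsilon<\frac q{1+\varepsilon}=2-\frac{\varepsilon(5-\varepsilon)}{1+\varepsilon}.$$

Hence $C_0<2+\eta\varepsilon-\varepsilon^2+\Lambda^2\varepsilon$, and

$$C_0+3C_2\varepsilon^2<4+\varepsilon\left\{\eta-\varepsilon+3(1+\eta)^2\varepsilon-\frac{5-\varepsilon}{1+\varepsilon}\right\}.$$

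For $0<\varepsilon\le1/2$, we have

$$\eta-\varepsilon\le1-\frac{15}{7}\varepsilon,\qquad \frac{5-\varepsilon}{1+\varepsilon}\ge\frac{13-8\varepsilon}{3},\qquad 3(1+\eta)^2\varepsilon\le\frac{150}{49}.$$

The first is a chord bound and the second a tangent bound for convex functions. The third holds because $(1+\eta)^2\varepsilon$ has the positive logarithmic derivative $1/\varepsilon-4/\{(1+3\varepsilon)(1+5\varepsilon)\}$.

The expression in braces is therefore at most $-40/147+11\varepsilon/21\le-1/98$. Thus $C_0+3C_2\varepsilon^2<4$. □

## Appendix C: Proof of Theorem 3

**(i)** The Laplace law is a mixture of centered normal laws with an exponentially distributed variance $S$ [11]. Hence

$$R(\zeta,\Lambda)=\mathbb E\left[(1+S)^{-1/2}\exp\frac{\zeta^2S}{2(1+S)}\right],$$

which is log-convex in $\zeta^2$ by Hölder's inequality. Thus $\mathcal A_m=\bigcap_\Lambda\{\ell(\Lambda)\le0\}$ is closed and convex. It contains $(1,\dots,1)$ by the one-parameter case of Theorem 1, and lies in $\{\|z\|^2\le m\}$ by (10).

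**(ii)** The set $\mathcal A_m$ is convex, invariant under permutations, and contains the origin. It therefore suffices to consider $z=(\zeta,0,\dots,0)$ with $\zeta>0$. From (7),

$$\begin{aligned}R(\zeta,\Lambda)&\le\sqrt{2\pi}\,\Lambda\,e^{(\zeta-\Lambda)_+^2/2},\\ R(\zeta,\Lambda)&\ge\tfrac12\Lambda\,e^{(\zeta-\Lambda)^2/2}&&(\Lambda\le\zeta),\\ R(\zeta,\Lambda)&\le(1-\zeta^2/\Lambda^2)^{-1}&&(\Lambda>\zeta).\end{aligned}\tag{A·3}$$

Also, $\log R(0,\Lambda)$ is increasing, and equals $-\{1+o(1)\}\Lambda^{-2}$ as $\Lambda\to\infty$. Put $\zeta^4=32\alpha m$ for a fixed $\alpha>0$, and let $m\to\infty$.

If $\alpha>1$, then for large $m$,

$$\ell(\zeta/2)\ge\frac{\zeta^2}{8}-\{1+o(1)\}\frac{4m}{\zeta^2}=\{\alpha-1-o(1)\}\frac{4m}{\zeta^2}>0.$$

If $\alpha<1$, we consider three ranges of $\Lambda$. The estimates are uniform in each range.

- For $\Lambda\le m^{1/8}$, we have $\ell\le O(\sqrt m)-\{1+o(1)\}m^{3/4}$.
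- For $m^{1/8}\le\Lambda\le2\zeta$, the inequality $(\zeta-\Lambda)_+\le\zeta^2/(4\Lambda)$ gives $\ell\le O(\log m)-\{1-\alpha-o(1)\}m/\Lambda^2$. Here $m/\Lambda^2$ is at least a positive constant times $\sqrt m$.
- For $\Lambda\ge2\zeta$, we have $\ell\le[2\zeta^2-\{1+o(1)\}m]/\Lambda^2$.

All three bounds are negative for large $m$. Hence $\rho_m^2/(32m)\to1$.

**(iii)** Fix $J$ and put $T=(40m)^{1/4}/3^J$. For $j=1,\dots,J$, let $3^{4(J-j)}$ coordinates of $z$ equal $3^jT$, and let all other coordinates be zero. The number of nonzero coordinates does not depend on $m$.

Take $\Lambda=sT$ for a fixed $s>0$. By (8) and (13), each zero coordinate contributes $\varepsilon/\Lambda=\{2+o(1)\}\Lambda^{-3}$ to $\ell'$. By (9), each nonzero coordinate contributes $-(z_i-\Lambda)_++O(1)$. Therefore, as $m\to\infty$,

$$\frac{s^3\ell'(sT)}{3^{4J}T}\longrightarrow\frac1{20}-s^3\sum_{j=1}^J3^{-4j}(3^j-s)_+.$$

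At $s=3^{j-1}$, the subtracted term is at most $\sum_{l\ge1}27^{-l}=1/26$, so the limit is positive. At $s=3^j/2$, it is at least $1/16$, so the limit is negative. For large $m$, each of the $J$ disjoint intervals $(3^{j-1}T,\,3^jT/2)$ thus contains a local maximum of $\ell$. □
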